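# THE SIZE OF TIGHT FORMULATIONS FOR LOT-SIZING WITH SALES AND SAFETY STOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loparic, Pochet and Wolsey gave two extended formulations of size $O(n^2)$ for $n$-period uncapacitated lot-sizing with sales, and called for corresponding results with backlogging. We show that both formulations have optimal size up to a constant factor: $\Omega(n^2)$ inequalities can be necessary even with constant safety stocks and Wagner-Whitin costs. With backlogging, $O(n^2)$ inequalities still suffice if the safety stocks never decrease, but a single decrease can force $\Omega(n^3)$. The cubic bound is best possible among instances in which sales cannot reverse the sign of the net requirement of any interval. For arbitrary instances we obtain an upper bound of $O(n^4)$. Both lower bounds use explicit instances whose data are integers of $O(n)$ bits. Finally, if backlog may only be created by sales, the problem with arbitrary safety stocks is NP-hard and can require formulations of exponential size.

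**Keywords:** lot-sizing, sales, safety stocks, backlogging, extended formulations, non-negative rank.

## 1 Introduction

The polyhedral structure of the lot-sizing model of Wagner and Whitin [16] is well understood. Its convex hull is known both without backlogging [2] and with it [8], and tight formulations with $O(n^2)$ constraints are available in both cases [13], [14]. Loparic, Pochet and Wolsey [9] added bounded sales and lower bounds on the stocks, and called the resulting problem $ULS^3$. They described its convex hull and gave two formulations of quadratic size. One is for non-decreasing safety stocks, and the other is for constant safety stocks with Wagner-Whitin costs. Backlogging and constant capacities are among the extensions they proposed. Sets arising from sales under constant capacities were later studied in [4].

Here we ask how small such formulations can be. For branch-and-bound trees an exponential lower bound is known [3]. For extended formulations of an uncapacitated single-item model, we know of no published lower bound that is superlinear in $n$.

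We start from formulation (F2) of [9]. Let $L_t\ge0$ be the safety stock of period $t$, let $L_0$ be the initial stock, and put $d_t=L_t-L_{t-1}$. A decrease in the safety stock thus appears as a negative demand. Let $u_t\ge0$ be the bound on sales. The variables are

- $x_t$, the production in period $t$, with set-up variable $y_t$,
- $v_t$, the sales in period $t$,
- $\sigma_t$, the stock in excess of $L_t$,
- $r_t$, the backlog, introduced in the usual way [18].

The problem is

$$\max\ \sum_{t=1}^n\,(p_tv_t-c_tx_t-f_ty_t-h_t\sigma_t-b_tr_t) \tag{1}$$

subject to

$$\sigma_{t-1}-r_{t-1}+x_t=d_t+v_t+\sigma_t-r_t,\qquad t=1,\dots,n, \tag{2}$$

$$0\le v_t\le u_t,\quad 0\le x_t\le My_t,\quad \sigma_t,r_t\ge0,\quad y_t\in\{0,1\},\qquad t=1,\dots,n, \tag{3}$$

$$\sigma_0=r_0=\sigma_n=r_n=0, \tag{4}$$

where $M\ge\sum_t(|d_t|+u_t)$. We call a feasible solution a *plan* and write $X^B$ for the set of plans. The subset $X$ on which $r=0$ is the feasible set of $ULS^3$ with $\sigma_n=0$. We write $[n]=\{1,\dots,n\}$ and $d_{ij}=\sum_{t=i}^jd_t$, and similarly $u_{ij}$, $v_{ij}$ and $x_{ij}$.

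An *extended formulation* of a polyhedron $P$ is a system of linear equations and inequalities whose solution set has $P$ as an affine image. Its *size* is the number of inequalities, and $\operatorname{xc}(P)$ denotes the least possible size. Variables, equations and coefficients are unrestricted. A polyhedron $P\supseteq X^B$ is a *tight relaxation* if (1) has the same maximum over $P$ as over $X^B$ for all $p,c,f,h,b\ge0$. The convex hull is one example.

The paper is organized as follows. Section 2 bounds the non-negative rank of a family of matrices. In Section 3 we deduce that constant safety stocks and Wagner-Whitin costs can require size $\frac1{32}\lfloor n^2/4\rfloor-1$. Hence neither formulation of [9] can be improved by more than a constant factor in the worst case.

Section 4 contains the main result. We construct an instance with one negative demand for which every tight relaxation $P$ of $X^B$ satisfies

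$$\operatorname{xc}(P)\ \ge\ \frac18\left\lfloor\frac{n-1}6\right\rfloor^3-1 .$$

The sales bounds in both constructions are powers of two, of up to $O(n)$ bits.

Section 5 gives formulations of $\operatorname{conv}(X^B)$. Their size is $O(n^2)$ if $d\ge0$, $O(n^3)$ if no interval satisfies $d_{ij}<0<d_{ij}+u_{ij}$, and $O(n^4)$ in general. The first two bounds match the lower bounds, while for arbitrary instances a factor of $n$ remains. Section 6 treats a stricter form of backlogging and lists open questions.

## 2 A Family of Slack Matrices

The non-negative rank $\operatorname{rk}_+(A)$ is the least number of non-negative rank-one matrices with sum $A$. We use one direction of the theorem of Yannakakis [17].

**Proposition 2.1** *Take finitely many inequalities valid for a polyhedron $P$ and finitely many points of $P$. Let $A$ be the matrix of slacks of the inequalities (rows) at the points (columns). Then $\operatorname{xc}(P)\ge\operatorname{rk}_+(A)-1$.*

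**Proof.** Consider an extended formulation of size $N$. By Farkas' lemma, the slack of each valid inequality is a non-negative constant plus a non-negative combination of the $N$ slacks of the formulation. Evaluating at one preimage of each point writes $A$ as a sum of $N+1$ non-negative matrices of rank at most one. ∎

A small example shows which matrices to expect. Throughout, let $\omega_j=2^{j-1}$ and $\omega(R)=\sum_{j\in R}\omega_j$. Suppose that one production period is followed by $m$ sales periods with bounds $\omega_1,\dots,\omega_m$. Consider the plan that sets up, produces $\omega(K)$, and sells at the bound in the sales periods indexed by $K\subseteq[m]$. For $R\subseteq[m]$, the inequalities

$$x_1\ge\sum_{j\in R}v_{1+j}\qquad\text{and}\qquad \omega(R)\,y_1\ge\sum_{j\in R}v_{1+j}$$

have slacks $\omega(K\setminus R)$ and $\omega(R\setminus K)$ respectively. Each of these two matrices has non-negative rank at most $m$. In a larger instance, which of the two expressions occurs can depend jointly on the inequality and the plan. The next theorem shows that such a dependence multiplies the rank.

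**Theorem 2.2** *Let $g,q,m\ge1$. Let $A$ be a non-negative matrix with rows $(S,k,R)$ and columns $(l,a,K)$, where $S\subseteq[g]$, $l\in[g]$, $k,a\in[q]$ and $R,K\subseteq[m]$. Suppose that the entry in row $(S,k,R)$ and column $(l,a,K)$ equals*

- *(A1) $\omega(K\setminus R)$, if $l\notin S$ and $a=k$;*
- *(A2) $0$, if $l\in S$, $a=k$ and $R\subseteq K$;*
- *(A3) $0$, if $l\notin S$, $a<k$ and $R\subseteq K$.*

*Then $\operatorname{rk}_+(A)\ge gqm/32$.*

We will bound the total share of certain entries that one rank-one matrix below $A$ can supply. This is an instance of the self-scaled bound of Fawzi and Parrilo [5]. The chosen entries correspond to edges of the cube, as in Khrapchenko's bound for formula size [7]. The principle that one term can be effective at only a few dyadic scales appears, in a different form, in the work of Pelleriti and Pokutta on spanning trees [11]. Fooling sets would not suffice for our main result, since they give at most a quadratic bound in the dimension [6].

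The proof rests on two lemmas. The first accounts for the factor $m$, and the second for the factor $gq$.

An *edge* is a pair $e=(R,R\cup\{i\})$ with $R\subseteq[m]$ and $i\in[m]\setminus R$. It has *label* $i$, lower end $R$ and upper end $R\cup\{i\}$.

**Lemma 2.3** *Let $\varphi,\psi$ be non-negative functions on the subsets of $[m]$ such that*

$$\varphi(R)\psi(K)\le\omega(K\setminus R)\qquad\text{for all }R,K. \tag{5}$$

*Give the edge $e=(R,K)$ with label $i$ the weight $w(e)=\varphi(R)\psi(K)/\omega_i$. If $N$ sets are ends of edges of positive weight, then $\sum_ew(e)\le8N$.*

**Proof.** By (5), $w(e)\le1$ for every edge, and $\varphi(Z)\psi(Z)=0$ for every set $Z$. So no set is both the lower end of one edge of positive weight and the upper end of another.

For $\nu=0,1,\dots$, let $E_\nu$ be the set of edges with $2^{-\nu-1}<w(e)\le2^{-\nu}$. Let $e=(R,K)\in E_\nu$ have label $i$. We claim that at one of its two ends, all edges of $E_\nu$ have label at most $i+\nu+2$.

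Suppose not. Then $E_\nu$ contains edges $e'=(R,K')$ and $e''=(R'',K)$ with labels $i',i''\ge i+\nu+3$. Here $K'=R\cup\{i'\}$ and $R''=K\setminus\{i''\}$, with $i'\notin K$ and $i''\in R$. Thus $K'\setminus R''=\{i',i''\}$, and (5) gives

$$w(e')\,\omega_{i'}\cdot w(e'')\,\omega_{i''}=\varphi(R)\psi(K)\cdot\varphi(R'')\psi(K')\le w(e)\,\omega_i\,(\omega_{i'}+\omega_{i''}).$$

It follows that

$$w(e')\,w(e'')\le w(e)\,\bigl(2^{i-i'}+2^{i-i''}\bigr)\le2^{-2\nu-2}.$$

This contradicts $e',e''\in E_\nu$ and proves the claim.

Charge each edge of $E_\nu$ to an end given by the claim. The edges charged to one set have distinct labels, and these labels differ by at most $\nu+2$. Hence $|E_\nu|\le(\nu+3)N$, and

$$\sum_ew(e)\le N\sum_{\nu\ge0}(\nu+3)2^{-\nu}=8N. \qquad∎$$

**Lemma 2.4** *Let $A$ be as in Theorem 2.2. Let $\varphi,\psi\ge0$ be such that the matrix with entries $\varphi(S,k,R)\psi(l,a,K)$ is entrywise at most $A$. For $Z\subseteq[m]$ and $a\in[q]$ put*

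$$\mathcal S_a(Z)=\{S:\varphi(S,a,R)>0\text{ for some }R\subseteq Z\},$$

$$\Lambda_a(Z)=\{l:\psi(l,a,K)>0\text{ for some }K\supseteq Z\}.$$

*Then $\sum_{a=1}^q|\mathcal S_a(Z)|\,|\Lambda_a(Z)|\le2^g$ for every $Z$.*

**Proof.** Fix $Z$ and omit it from the notation. Let $a_1<\dots<a_s$ be the indices $a$ with $\mathcal S_a\ne\emptyset$, and take $S\in\mathcal S_{a_j}$. By (A2), $S$ is disjoint from $\Lambda_{a_j}$. By (A3), $S$ contains $\Lambda_{a_i}$ for all $i<j$. In particular, $\Lambda_{a_1},\dots,\Lambda_{a_s}$ are pairwise disjoint.

Let $\lambda_j=\sum_{i\le j}|\Lambda_{a_i}|$ and $\lambda_0=0$. Membership in $S$ is prescribed for $\lambda_j$ elements, so $|\mathcal S_{a_j}|\le2^{g-\lambda_j}$. The sum in the statement is therefore at most

$$2^g\sum_{j=1}^s(\lambda_j-\lambda_{j-1})\,2^{-\lambda_j}\le2^g\sum_{i\ge1}2^{-i}=2^g. \qquad∎$$

**Proof of Theorem 2.2.** Mark the entries for which $l\notin S$, $a=k$ and $(R,K)$ is an edge. They are positive by (A1). For a matrix $B$ of the same shape as $A$, let $W(B)$ be the sum, over the marked positions, of the entry of $B$ divided by the entry of $A$. Then $W$ is linear, and

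$$W(A)=g2^{g-1}\cdot q\cdot m2^{m-1}=\tfrac14\,gqm\,2^{g+m}. \tag{6}$$

Let $B$ be one term of a decomposition of $A$ into non-negative rank-one matrices. Then $B\le A$, and the entries of $B$ have the form $\varphi(S,k,R)\psi(l,a,K)$ with $\varphi,\psi\ge0$.

Fix $S$, $a$ and $l\notin S$. By (A1), Lemma 2.3 applies to $\varphi(S,a,\cdot)$ and $\psi(l,a,\cdot)$. If $Z$ is an end of an edge $(R,K)$ of positive weight, then $R\subseteq Z\subseteq K$. Hence $S\in\mathcal S_a(Z)$ and $l\in\Lambda_a(Z)$. Summing over $S,a,l$ and then using Lemma 2.4, we obtain

$$W(B)\le8\sum_{Z\subseteq[m]}\ \sum_{a=1}^q|\mathcal S_a(Z)|\,|\Lambda_a(Z)|\le8\cdot2^{g+m}.$$

By (6), the decomposition has at least $gqm/32$ terms. ∎

The growth of the $\omega_j$ is needed in Lemma 2.3. If all $\omega_j$ were equal to one, the indicator functions of two adjacent middle levels of the cube would satisfy (5) and have total weight of order $mN$.

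## 3 $ULS^3$ with Constant Safety Stocks

In this section $d=0$ and there is no backlogging. We only use objectives with $c=0$ and $h\ge0$, which satisfy the Wagner-Whitin condition $c_t+h_t\ge c_{t+1}$. This is the most restricted setting considered in [9].

**Theorem 3.1** *Let $n=q+m$, $d=0$, and $u_{q+j}=\omega_j$ for $j\in[m]$, with $u_1,\dots,u_q\ge0$ arbitrary. Let $P$ be a polyhedron in the variables $(y,v,\sigma)$ that contains the projection of $X$. Suppose that for all $p,f,h\ge0$, the function $\sum_t(p_tv_t-f_ty_t-h_t\sigma_t)$ has the same maximum over $P$ as over $X$. Then*

$$\operatorname{xc}(P)\ge\frac{qm}{32}-1.$$

**Proof.** For $t\in[q]$ and $R\subseteq[m]$ consider the inequalities

$$\sigma_t+\sum_{j\in R}\omega_j\sum_{i=t+1}^{q+j}y_i\ \ge\ \sum_{j\in R}v_{q+j}, \tag{7}$$

$$\omega(R)\ \ge\ \sum_{j\in R}v_{q+j}. \tag{8}$$

Inequality (7) is one of the $(k,U)$ inequalities of [9]. It is valid for $X$ because the sales that precede the first set-up after $t$ are drawn from $\sigma_t$, and each later sale is covered by its own term on the left. Inequality (8) is clearly valid. Both are upper bounds on objectives of the stated form, so both hold on $P$.

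We apply Theorem 2.2 with $g=1$. Row $(\emptyset,k,R)$ is (7) with $t=q+1-k$. Row $(\{1\},k,R)$ is (8), whatever the value of $k$. Column $(1,a,K)$ is the plan with a single set-up, in period $q+1-a$, which produces $\omega(K)$ and sells $\omega_j$ in period $q+j$ for each $j\in K$.

If $a=k$, then $\sigma_t=\omega(K)$ and no set-up follows period $t$. The slack of (7) is $\omega(K\setminus R)$, which gives (A1).

The slack of (8) is always $\omega(R\setminus K)$, which gives (A2).

If $a<k$, then $\sigma_t=0$ and the set-up lies in $\{t+1,\dots,q\}$. The slack of (7) is $\omega(R\setminus K)$, which gives (A3).

Proposition 2.1 completes the proof. ∎

Taking $m=\lfloor n/2\rfloor$ gives the bound $\frac1{32}\lfloor n^2/4\rfloor-1$. The proof only requires that $P$ contain the listed plans and satisfy (7) and (8). It therefore applies to the polyhedron of Proposition 4.2 of [9], and by projection to $\operatorname{conv}(X)$. So in both settings for which [9] gives an extended formulation, the worst-case size is $\Theta(n^2)$.

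## 4 $ULS^3$ with Backlogging

Let $g,q,m\ge1$, $D=2^m$ and $n=g+2q+m+1$. The horizon consists of five consecutive parts.

| periods | $d_t$ | $u_t$ |
|---|---|---|
| $1,\dots,g$ | $0$ | $0$ |
| $t_i=g+i$, for $i\in[q]$ | $D$ | $0$ |
| $\tau=g+q+1$ | $-qD$ | $0$ |
| $\tau+j$, for $j\in[m]$ | $0$ | $\omega_j$ |
| $t'_i=\tau+m+i$, for $i\in[q]$ | $D$ | $0$ |

We call this instance $I(g,q,m)$. Its safety stock climbs from zero in $q$ equal steps, returns to zero just before the sales periods, and then climbs again. The level $kD$ is thus reached once before the sales and once after them:

$$d_{1,t_k}=d_{1,t'_k}=kD.$$

The following inequalities resemble the $(t,S,R)$ inequalities of [9], but use both of these periods.

**Proposition 4.1** *Let $T=[\tau+m]$. For all $S\subseteq[g]$, $k\in[q]$ and $R\subseteq[m]$, the inequality*

$$\sum_{t\in T\setminus S}x_t+\bigl(kD+\omega(R)\bigr)\sum_{t\in S}y_t+\omega(R)\sum_{i=1}^ky_{t'_i}+r_{t_k}+r_{t'_k}\ \ge\ kD+\sum_{j\in R}v_{\tau+j} \tag{9}$$

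*is valid for the set $X^B$ of $I(g,q,m)$.*

**Proof.** The right-hand side is at most $kD+\omega(R)$, so (9) holds if there is a set-up in $S$. Assume there is none. Then the first sum equals $x_{1,\tau+m}$. Adding the equations (2) up to period $t$ gives

$$x_{1t}+r_t\ge d_{1t}+v_{1t}. \tag{10}$$

Suppose that $y_{t'_i}=1$ for some $i\le k$. Then (10) with $t=t_k$ gives $x_{1,\tau+m}+r_{t_k}\ge kD$, and the third term of (9) is at least $\omega(R)$.

Otherwise $x_{1,\tau+m}=x_{1,t'_k}$. In this case (10) with $t=t'_k$ gives $x_{1,\tau+m}+r_{t'_k}\ge kD+\sum_{j\in R}v_{\tau+j}$. ∎

**Theorem 4.2** *For the instance $I(g,q,m)$, every tight relaxation $P$ of $X^B$, and in particular $\operatorname{conv}(X^B)$, satisfies*

$$\operatorname{xc}(P)\ge\frac{gqm}{32}-1.$$

**Proof.** Inequality (9) is an upper bound on an objective (1) with non-negative prices and costs, so it holds on $P$. We take it as row $(S,k,R)$.

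Column $(l,a,K)$ is the following plan.

- Set up in period $l$ and produce $aD+\omega(K)$.
- Sell $\omega_j$ in period $\tau+j$ for each $j\in K$.
- If $a<q$, set up in period $t'_{a+1}$ and produce $(q-a)D$.

All other $x_t,y_t,v_t$ are zero. Let $\sigma_t$ and $r_t$ be the positive and negative parts of the net stock $x_{1t}-d_{1t}-v_{1t}$. The net stock in period $n$ is zero, so the plan belongs to $X^B$.

The net stock in period $t'_k$ is $(a-k)D$ if $k\le a$, and $(q-k)D$ if $k>a$. Hence $r_{t'_k}=0$. The net stock in period $t_k$ is $(a-k)D+\omega(K)$. Since $0\le\omega(K)<D$,

$$r_{t_k}=\begin{cases}0,&\text{if }a\ge k,\\ (k-a)D-\omega(K),&\text{if }a<k.\end{cases}$$

Also, $\sum_{i\le k}y_{t'_i}$ equals one if $a<k$ and zero otherwise.

The right-hand side of (9) equals $kD+\omega(K\cap R)$. We evaluate the left-hand side in three cases.

1. If $l\notin S$ and $a=k$, it equals $kD+\omega(K)$. The slack is $\omega(K\setminus R)$.
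2. If $l\in S$ and $a=k$, it equals $kD+\omega(R)$. The slack is $\omega(R\setminus K)$.
3. If $l\notin S$ and $a<k$, it equals
$$aD+\omega(K)+\omega(R)+(k-a)D-\omega(K)=kD+\omega(R).$$
The slack is again $\omega(R\setminus K)$.

Thus (A1), (A2) and (A3) hold. Theorem 2.2 and Proposition 2.1 give the bound. ∎

For $n\ge7$, take $q=\lfloor(n-1)/6\rfloor$, $m=2q$ and $g=n-1-4q\ge2q$. The bound is then at least $q^3/8-1$, as announced, and all data are integers of absolute value below $2^n$.

The construction carries over to two related models.

**Corollary 4.3** *In each of the following classes there are instances, with integer data of $O(n)$ bits, whose convex hull requires extended formulations of size $\Omega(n^3)$:*

1. *the sets $X^B$ in which the safety stock is constant except for one step down;*
2. *the sets (2)-(4) with $d\ge0$ in which $M$ is replaced by a constant capacity $C$.*

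**Proof.** Passing to a face or to an affine image does not increase $\operatorname{xc}$.

1) In $I(g,q,m)$, replace the data of each period $t_i$ and $t'_i$ by $d_t=0$ and $u_t=D$. Only $d_\tau$ remains non-zero. The face on which the new sales are at their upper bounds is a copy of the original convex hull.

2) In $I(g,q,m)$, replace $d_\tau$ by $D$ and take $C=(q+1)D$. On the face $x_\tau=C$, period $\tau$ supplies $qD$ units, as before. Resetting $x_\tau$ and $y_\tau$ to zero maps this face into the original convex hull, so the image satisfies (9). The image also contains all plans used in Theorem 4.2, because their lots are smaller than $C$. These are the only properties of $P$ used in that proof. ∎

## 5 Extended Formulations with Backlogging

We now show that the decrease in the safety stock is necessary for Theorem 4.2, and that the cubic bound has the right order for our instances.

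Call an interval $[i,j]$ *undecided* if $d_{ij}<0<d_{ij}+u_{ij}$. There are no undecided intervals when $d\ge0$. There are none in $I(g,q,m)$ either, since there $d_{ij}$ is a multiple of $D$ and $u_{ij}<D$.

**Theorem 5.1** *If $d\ge0$, then $\operatorname{conv}(X^B)$ has an extended formulation of size $O(n^2)$. For arbitrary $d$ it has one of size $O(n^3+\kappa n^2)$, where $\kappa\le n^2$ is the number of undecided intervals.*

The proof uses regeneration intervals [18], [9], together with a standard combination of disjunctive [1] and path [10] formulations.

Call a plan *basic* if $\sigma_tr_t=0$ for all $t$, if $y_t=1$ only when $x_t>0$, and if one of the following holds:

- $x=0$; or
- the horizon splits into intervals $[i,j]$, called *blocks*, each of which has $\sigma_j=r_j=0$ and contains exactly one period with positive production.

**Lemma 5.2** *If a polytope $Q\subseteq\operatorname{conv}(X^B)$ contains all basic plans, then*

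$$\operatorname{conv}(X^B)=\{(x,y,v,\sigma+\lambda,r+\lambda):\ (x,y',v,\sigma,r)\in Q,\ y'\le y\le1,\ \lambda\ge0,\ \lambda_n=0\}.$$

**Proof.** The set $X^B$ is closed under setting some $y_t$ to one, and under adding such a vector $\lambda$ to both $\sigma$ and $r$. By convexity, the right-hand side is contained in $\operatorname{conv}(X^B)$.

For the converse, fix $y\in\{0,1\}^n$ and consider the polyhedron of plans with these set-ups. Since $x_{1n}=d_{1n}+v_{1n}\le M$, the bounds $x_t\le M$ are redundant. The only unbounded directions are those given by $\lambda$.

At an extreme point we have $\sigma_tr_t=0$ for all $t$. Moreover, if $x_l,x_{l'}>0$ with $l<l'$, then $\sigma_t=r_t=0$ for some $t$ with $l\le t<l'$. Otherwise a small amount of production could be moved between $l$ and $l'$ in either direction. So every extreme point is a basic plan, possibly with additional set-ups. ∎

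**Lemma 5.3** *Consider an acyclic digraph with a source and a sink. Suppose that each arc $e$ carries a non-empty polytope $P_e$, described by equations and $N_e$ inequalities. Let $Q$ be the convex hull of the union, over all source-sink paths, of the Minkowski sums of the polytopes on the path. Then $\operatorname{xc}(Q)\le\sum_e(N_e+1)$.*

**Proof.** Take a unit source-sink flow $\xi\ge0$ and vectors $z_e$. Impose on $z_e$ the description of $P_e$ with all right-hand sides multiplied by $\xi_e$. As $P_e$ is bounded and non-empty, this says that $z_e\in\xi_eP_e$. Decomposing $\xi$ into paths shows that $\sum_ez_e\in Q$. Every point of a path sum is obtained in this way, and hence by convexity so is every point of $Q$. ∎

**Proof of Theorem 5.1.** By the two lemmas, it suffices to construct a digraph whose path sums consist of plans and include all basic plans. Both digraphs below contain nodes $0,\dots,n$, with source $0$ and sink $n$. Both have an arc from $0$ to $n$ carrying the plans with $x=y=0$ and $\sigma,r\le M$, if such plans exist. Coordinates not mentioned in the definition of a polytope are zero.

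*The case $d\ge0$.* For $t,l\in[n]$, let $P(t,l)$ be the segment that describes serving period $t$ from period $l$. In it, $0\le v_t\le u_t$, and the coordinates

$$x_l,\qquad\sigma_s\ \ (l\le s<t),\qquad r_s\ \ (t\le s<l)$$

all equal $d_t+v_t$. Add nodes $(t,l)$ for $0\le t\le n$ and $l\in[n]$, with the following arcs:

- from $t$ to $(t,l)$ for $t<l$, carrying the unit vector of $y_l$;
- from $(t-1,l)$ to $(t,l)$, carrying $P(t,l)$;
- from $(t,l)$ to $t$ for $t\ge l$, carrying $\{0\}$.

A path through these nodes partitions the horizon into intervals and serves each interval from one of its periods. As $d_t+v_t\ge0$, its sum consists of plans. In a block of a basic plan, the net stock is non-positive before the production period and non-negative from then on, so all basic plans arise. There are $O(n^2)$ new arcs, each with at most two inequalities.

*The general case.* For $i\le l$, define $P^-(i,l)$ by $y_l=1$, $x_l=d_{i,l-1}+v_{i,l-1}$ and

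$$0\le v_t\le u_t,\qquad0\le\sigma_t,r_t\le M,\qquad r_t-\sigma_t=d_{it}+v_{it}\qquad(i\le t<l).$$

For $l\le j$, define $P^+(l,j)$ by $x_l=d_{lj}+v_{lj}$, by $0\le v_t\le u_t$ for $l\le t\le j$, and by

$$0\le\sigma_t,r_t\le M,\qquad\sigma_t-r_t=d_{t+1,j}+v_{t+1,j}\qquad(l\le t<j).$$

The sum $P^-(i,l)+P^+(l,j)$ is described by $O(n)$ inequalities. It contains every block $[i,j]$ of a basic plan with production in period $l$. Its points have $x_l=d_{ij}+v_{ij}$, and they satisfy all constraints of the periods $i,\dots,j$ except possibly $x_l\ge0$.

Add nodes $(i,l)^-$ and $(l,j)^+$. An arc from $i-1$ to $(i,l)^-$ carries $P^-(i,l)$, and an arc from $(l,j)^+$ to $j$ carries $P^+(l,j)$. For each triple $i\le l\le j$, proceed as follows.

- If $d_{ij}\ge0$, then $x_l\ge0$ holds automatically. Join $(i,l)^-$ to $(l,j)^+$ by an arc carrying $\{0\}$.
- If $[i,j]$ is undecided, join $i-1$ to $j$ by an arc carrying $\bigl(P^-(i,l)+P^+(l,j)\bigr)\cap\{x_l\ge0\}$.
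- Otherwise $d_{ij}+u_{ij}\le0$. Then $[i,j]$ cannot be a block, and no arc is added.

Again the path sums consist of plans and include all basic plans. There are $O(n^2+\kappa n)$ arcs with $O(n)$ inequalities each, and $O(n^3)$ arcs with none. ∎

**Corollary 5.4** *The largest value of $\operatorname{xc}(\operatorname{conv}(X^B))$ over $n$-period instances is $\Theta(n^2)$ for non-decreasing safety stocks, and $\Theta(n^3)$ for instances without undecided intervals. Over all instances it is $\Omega(n^3)$ and $O(n^4)$.*

**Proof.** The upper bounds follow from Theorem 5.1. The lower bounds follow from Theorems 3.1 and 4.2, since $\operatorname{conv}(X)$ is the face $r=0$ of $\operatorname{conv}(X^B)$. ∎

## 6 Extensions

In $X^B$, an increase in the safety stock can be postponed like any other demand. If the safety stock must be physically present at all times, then only sales may create backlog. This adds the constraints

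$$r_t\le r_{t-1}+v_t,\qquad t=1,\dots,n. \tag{11}$$

Let $X^H$ be the set of plans satisfying (11). This model has no compact formulation, and no polynomial algorithm unless P = NP.

**Proposition 6.1** *With arbitrary safety stocks, maximizing (1) over $X^H$ is NP-hard, even for non-negative prices and costs. Moreover, there are instances with $\operatorname{xc}(\operatorname{conv}(X^H))\ge2^{\Omega(n)}$.*

**Proof.** Let $a_1,\dots,a_m$ and $\beta$ be positive integers. Take $n=2m$, $d_{2i-1}=-a_i$ and $d_{2i}=a_i$. Take $u_1=\beta$ and $u_t=0$ for $t>1$. For $i\in[m]$, the inequalities

$$y_{2i-1}\ge0,\qquad\sigma_{2i-1}+x_{2i}\ge a_i,\qquad\sigma_{2i-1}+a_iy_{2i}\ge a_i \tag{12}$$

are valid for $X^H$. The second follows from (2) and (11) in period $2i$. The third follows from the second when $y_{2i}=0$, and is trivial otherwise.

Consider a plan satisfying all of (12) at equality. It has $x_{2i-1}=0$ and $x_{2i}=a_iy_{2i}$. Since $d_{1n}=0$, we get $\sum_ia_iy_{2i}=v_1\le\beta$.

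Conversely, let $\eta\in\{0,1\}^m$ satisfy $\sum_ia_i\eta_i\le\beta$. Put $v_1=\sum_ia_i\eta_i$ and

$$y_{2i}=\eta_i,\qquad x_{2i}=a_i\eta_i,\qquad\sigma_{2i-1}=a_i(1-\eta_i),\qquad r_{2i-1}=r_{2i}=\sum_{j>i}a_j\eta_j,$$

with all other variables zero. This plan lies in $X^H$ and satisfies (12) at equality.

So a face of $\operatorname{conv}(X^H)$ projects onto the knapsack polytope $\operatorname{conv}\{\eta\in\{0,1\}^m:\sum_ia_i\eta_i\le\beta\}$. Improving on [15], Pelleriti and Pokutta [12, Main Theorem 4] show that there are knapsack polytopes with $m$ items whose extended formulations all have size $2^{\Omega(m)}$. This proves the second assertion.

For the first, let $G$ be the sum of the slacks of (12). Up to an additive constant, $v_1-G$ is an objective (1) with non-negative prices and costs. Its maximum over $X^H$ equals $\beta$ exactly when some subset of the $a_i$ sums to $\beta$. This is the NP-complete subset sum problem. ∎

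Three questions remain open. The first is whether undecided intervals can push the size for $X^B$ beyond $n^3$. The second is whether decreasing safety stocks can force more than quadratic size without backlogging. Our argument does not settle this, because the variable $r_{t_k}$ is what produces (A3) in Theorem 4.2. The third concerns small data. Taking $m$ of order $\log n$ in Theorems 3.1 and 4.2 gives lower bounds of $\Omega(n\log n)$ and $\Omega(n^2\log n)$ with polynomially bounded integers. We have not determined the best bounds under that restriction.
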